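```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limited-memory Jacobian-free methods for monotone equations:\\
a superpolynomial lower bound in finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many residual evaluations are needed to solve a nonlinear
monotone equation when there is no room to store a matrix. Let $n$ be a large
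dimension, let the condition number be of order $\kappa$ with
$n^{C_0}\le\kappa\le e^n$ for an absolute constant $C_0$, and put
$\rho=\log_n\kappa$. We consider all randomized Jacobian-free methods that keep
at most $n^{2-\delta}$ bits between evaluations, for a fixed $\delta>0$, and
whose trial points have word length at most $n^{\sqrt\rho}$. Residuals are exact
and computation is free. We prove that every such method needs
$n^{\Omega(\delta\log\rho)}$ evaluations to halve the residual of some smooth,
strongly monotone, Lipschitz continuous operator. Hence the complexity
polynomial in $n$ and $\log\kappa$ of the ellipsoid method cannot be attained by
these methods. The hard operators become well conditioned after an unknown
symmetric preconditioning. For operators of this kind we give a randomized
method with $O(n\log\kappa\log\rho)$ bits of memory and $n^{O(\log\rho)}$
evaluations, so the order of the exponent is optimal on that class. The lower
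bound concerns general monotone operators; it is not claimed for gradients or
saddle operators.
\end{abstract}

{\em AMS Subject Classification: 47J25, 65Y20, 68Q17, 90C56.}

\section{Introduction}

Many equilibrium problems, including smooth convex--concave min--max problems,
lead to a nonlinear monotone equation (NME)
\begin{equation}\label{e.NME}
E(x)=0,\qquad x\in\Rz^n .
\end{equation}
In large dimension, the Jacobian of $E$ is often unavailable and an $n\times n$
matrix does not fit in memory. For this reason, Kimiaei, Shabani, and Breu\ss{}
\cite{KSB} combine the projection step of Solodov and Svaiter \cite{SS} with
Jacobian-free subspace directions built from two or three stored vectors. They
obtain a local complexity $O(\log\varepsilon^{-1})$ when the Jacobian at the
solution is nonsingular. The constant in this bound grows polynomially with the
condition number. The ellipsoid method, which does store a matrix, needs a
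number of evaluations that is polynomial in $n$ and only logarithmic in the
condition number \cite{Luthi}.

It is natural to ask whether better subspace directions, or any other use of a
small memory, could close this gap. We show that in finite precision they cannot.
Earlier lower bounds fall into three groups.

\paragraph{(i) Dimension-free bounds.}
For $\mu$-strongly monotone and $L$-Lipschitz operators, a number of evaluations
proportional to $L/\mu$ is optimal among dimension-free guarantees; see, e.g.,
\cite{Azizian}. These bounds do not involve memory, and they give no information
when $L/\mu$ is much larger than $n$.

\paragraph{(ii) Memory bounds for convex minimization.}
Woodworth and Srebro \cite{WS} asked how memory affects oracle complexity.
Marsden et al.\ \cite{MSSV} proved that memory below $n^{5/4}$ forces a
superlinear number of queries. This was extended to subquadratic memory by
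Blanchard et al.\ \cite{BZJ} for deterministic methods and by Chen and Peng
\cite{CP} for randomized methods, and strengthened by Menart et al.\ \cite{MNS}.
To our knowledge, all lower bounds in this group are polynomial in $n$. They
therefore do not exclude a polynomial method with linear memory.

\paragraph{(iii) Memory bounds for feasibility problems.}
Blanchard \cite{Blanchard} proved lower bounds polynomial in the inverse accuracy
for finding a point in a convex set. They hold for deterministic methods with
subquadratic memory and for randomized methods with memory below $n^{5/4}$. The
separation oracle there is not required to be monotone or Lipschitz continuous,
so these bounds do not apply to \eqref{e.NME}.

\medskip
An NME gives a method much more to work with than a separation oracle. A
forgotten residual can be evaluated again, and differences of nearby residuals
approximate columns of the Jacobian. Indeed, linear systems with accessible
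entries can be solved in polynomial time and nearly linear space, with
logarithmic dependence on the condition number; see \cite{LNY} and
Appendix~\ref{app.LA}. We know of no earlier superpolynomial memory--query lower
bound for \eqref{e.NME}.

\section{Our contribution}

Throughout, $n$ is large, $n^{C_0}\le\kappa\le e^n$, and $\rho=\ln\kappa/\ln n$.
Our results concern a class $\cE(n,\kappa)$ of strongly monotone operators with
$L/\mu\le3\kappa$, defined in Section~\ref{s.class}.\medskip\\
(i) \textbf{A superpolynomial lower bound.}
Every randomized Jacobian-free method with $M$ bits of memory,
$n\le M\le n^2/(C_0\ln^2\rho)$, and word length at most $n^{\sqrt\rho}$ needs
\[
\Big(\frac{n^2}{M\ln^2\rho}\Big)^{(\ln\rho)/100}
\]
evaluations to halve the residual on $\cE(n,\kappa)$ (Theorem~\ref{t.lower}).
For $M\le n^{2-\delta}$, this is superpolynomial in $n$ as soon as $\kappa$ is.
No span condition is imposed.\medskip\\
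(ii) \textbf{A matching method.}
On $\cE(n,\kappa)$, a randomized method with $O(n\log\kappa\log\rho)$ bits needs
only $n^{O(\log\rho)}$ evaluations (Theorem~\ref{t.upper}). Thus, for word
lengths from $O(\log\kappa)$ to $n^{\sqrt\rho}$, the complexity on this class is
$n^{\Theta(\log\rho)}$ for every memory size between that amount and
$n^{2-\delta}$.\medskip\\
(iii) \textbf{Hiding a matrix inside an exact monotone residual.}
The hard operator is a sum of levels of rapidly decreasing stiffness. Each level
is accompanied by a fixed random perturbation that varies at every scale the
method can resolve. The perturbation is small enough to preserve monotonicity.
Yet it hides its level, except along directions that are almost annihilated by
all stiffer levels. A method with small memory must keep recomputing such
directions, and the costs multiply from level to level.

\medskip
Several ingredients come from earlier work. Cutting a run into segments and
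taking a union bound over memory states goes back to Borodin and Cook \cite{BC}.
Robustly independent null vectors were used in \cite{MSSV}, and nested levels in
\cite{Blanchard}. Our change of measure is the one behind the Laplace mechanism
\cite{DMNS}, combined with shifted grids \cite{HM}. The conditioning argument in
Appendix~\ref{app.RM} adapts one used for Wishart matrices in \cite{BHSW}. The
upper bound uses outlier removal in the manner of \cite{DV}.

\section{The limited-memory framework}

\subsection{Jacobian-free methods with limited memory}

For an integer $w\ge1$, let
\[
\cX_w:=\{x\in2^{-w}\mathbb Z^n:\ \|x\|_\infty\le2^w\}.
\]
An \emph{$(M,w)$-method} has a state in $\{0,1\}^M$, with a fixed initial value,
and a random string $\omega$. At step $t=1,2,\dots$, it chooses a trial point
$x_t\in\cX_w$ as a function of $t$, $\omega$, and the state. It receives the
exact vector $E(x_t)$. It then chooses its new state as a function of $t$,
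$\omega$, the old state, and $E(x_t)$. These functions need only be measurable.
We call $w$ the \emph{word length}, and we count the output as a trial point.

A subspace method that stores $s\le n$ vectors and $O(s^2)$ scalars in this
number format has $M=O(snw)$. This covers finite-precision implementations of
the methods in \cite{KSB}, of limited-memory quasi-Newton and Anderson methods,
and of restarted Newton--Krylov methods based on finite differences.

\subsection{Required assumptions}\label{s.class}

For a positive definite matrix $H$, write $\|d\|_H=(d^THd)^{1/2}$. The class
$\cE(n,\kappa)$ consists of the operators $E:\Rz^n\to\Rz^n$ with $\|E(0)\|=1$
that satisfy the following assumption.

\medskip\noindent
(A$_{\rm pre}$) \textbf{Existence of a preconditioner.}
There is a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$ such that
\[
\|E(x+d)-E(x)-Hd\|_{H^{-1}}\le\tfrac12\|d\|_H\qquad\text{for all }x,d\in\Rz^n.
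\]
The matrix $H$ is not known to the method. The assumption gives
\begin{equation}\label{e.mono}
d^T\big(E(x+d)-E(x)\big)\ge\tfrac12\|d\|_H^2,\qquad
\|E(x+d)-E(x)\|_{H^{-1}}\le\tfrac32\|d\|_H .
\end{equation}
Hence $E$ is $\frac12$-strongly monotone and $\frac32\kappa$-Lipschitz, and it
has a unique zero $x^*$.

We assume from now on that
\begin{equation}\label{e.range}
n\ge C_0,\qquad n^{C_0}\le\kappa\le e^n,\qquad \rho:=\ln\kappa/\ln n,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Thus $C_0\le\rho\le n$.
Inequalities that hold once $n$ and $\rho$ are large are used without comment.

\subsection{Construction of the hard operators}

Set
\[
S:=\lceil n^{\sqrt\rho}\rceil,\qquad J:=S^4,\qquad
h:=\Big\lfloor\frac{\ln\rho}{10}\Big\rfloor,\qquad
m:=\Big\lfloor\frac n{40h}\Big\rfloor,
\]
and, for $p=0,\dots,2h$,
\[
\lambda_p:=S^{60\cdot3^{2h-p}},\qquad \tau_p:=3\lambda_p^{-1/2}.
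\]
Since $9^h\le\rho^{1/4}$, $\lambda_{p-1}=\lambda_p^3$, and
$\ln S\le2\sqrt\rho\,\ln n\le2\sqrt{n\ln n}$, we have
\begin{equation}\label{e.par}
\lambda_0\le\kappa,\qquad \lambda_p\tau_{p-1}\le3S^{-30},\qquad
m\ge\frac n{8\ln\rho},\qquad S^{10}\le3^{m/8}.
\end{equation}
The operator has levels $p=1,\dots,2h$. Level $p$ consists of a random matrix
$X_p$ and a random mapping $N_p$, all mutually independent.

\paragraph{The matrices.}
Each $X_p\in\Rz^{m\times n}$ has density proportional to
\begin{equation}\label{e.cauchy}
\det(I+X^TX)^{-(m+n)/2}.
\end{equation}
A \emph{probe} of $X$ at $d\in\Rz^n$ returns $Xd$ and $X^TXd$. The following
lemma, proved in Appendix~\ref{app.RM}, shows that about $\sqrt{km}$ probes are
needed to find $k$ independent approximate null vectors.

\begin{lem}\label{l.probe}
Let $X$ have the density \eqref{e.cauchy}.\\
{\rm(i)} $\Pr(\|X\|>n^3)\le1/n$.\\
{\rm(ii)} Let a deterministic adaptive procedure make at most $D\le m/4$ probes.
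The probability that the span of the probed vectors contains $d_1,\dots,d_k$ with
\[
\dist\big(d_i,\spn(d_1,\dots,d_{i-1})\big)>3\|Xd_i\|,\qquad i=1,\dots,k,
\]
is at most $3^{D^2-km/2}$.
\end{lem}

\paragraph{The perturbations.}
Let $n_p:=n+(p-1)m\le2n$. For $r\in\{J^{-S},J^{-S+1},\dots,J^S\}$ and
$j\in\{0,\dots,J-1\}$, the \emph{grid} $(r,j)$ is the partition of $\Rz^{n_p}$
into the cubes
\[
r\big(z+(j/J)\mathbf 1+[0,1)^{n_p}\big),\qquad z\in\mathbb Z^{n_p}.
\]
Fix a smooth function $\chi:\Rz\to[0,1]$ that is supported in $(0,1)$, equals
$1$ on $[\frac1{2J},1-\frac1{2J}]$, and satisfies $|\chi'|\le4J$. For a cube $C$
with side $r_C$ and lowest corner $c$, put
$\chi_C(y):=\prod_i\chi((y_i-c_i)/r_C)$. Define
\begin{equation}\label{e.noise}
N_p(y):=S^{-15}\sum_C r_C\,\chi_C(y)\,\xi_C\in\Rz^{m+n}.
\end{equation}
The sum runs over the finitely many cubes, of all grids, that meet
$[-J^S,J^S]^{n_p}$ and do not contain $0$. The entries of the vectors $\xi_C$,
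called the \emph{coefficients} of $N_p$, are independent with density
$\frac12e^{-|t|}$. Note that $N_p(0)=0$.

\paragraph{The operator.}
Starting from $F_0(x):=x$, define recursively
\begin{equation}\label{e.G}
A_p:=\begin{bmatrix}\sqrt{\lambda_p}\,X_p\\ \lambda_pX_p^TX_p\end{bmatrix},\quad
G_p(x)=\begin{bmatrix}G_p^1(x)\\G_p^2(x)\end{bmatrix}
:=A_px+N_p(F_{p-1}(x)),\quad
F_p(x):=\begin{bmatrix}F_{p-1}(x)\\G_p^1(x)\end{bmatrix},
\end{equation}
where $G_p^1(x)\in\Rz^m$ and $G_p^2(x)\in\Rz^n$. The hard operator is
\begin{equation}\label{e.E}
E(x):=x-e_1+\sum_{p=1}^{2h}G_p^2(x).
\end{equation}
It is infinitely differentiable, and $F_p(0)=0$ and $E(0)=-e_1$. The point of the
recursion is that level $p$ influences $E(x)$ \emph{only through the vector}
$G_p(x)$. We also define
\[
\|d\|_p^2:=\|d\|^2+\sum_{q=1}^p\lambda_q\|X_qd\|^2,\qquad
H:=I+\sum_{p=1}^{2h}\lambda_pX_p^TX_p,
\]
so that $\|d\|_{2h}=\|d\|_H$. An integer subscript on a norm always refers to a
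level.

Call level $p$ \emph{regular} if $\|X_p\|\le n^3$ and all coefficients of $N_p$
have absolute value at most $S^3$. Let $\Pi$ be the orthogonal projector onto
$\bigcap_p\ker X_p$. Let $\cR$ be the event that all levels are regular and
$\|\Pi e_1\|^2\ge1/2$.

\section{Lower complexity bound}

\subsection{Auxiliary results}

The first lemma shows that $E$ belongs to our class and that a point with a small
residual is an approximate null vector of every level.

\begin{lem}\label{l.basic}
{\rm(i)} $\Pr(\cR)\ge1/2$.\\
{\rm(ii)} If the levels $1,\dots,p$ are regular, then for all $x,d\in\Rz^n$,
\begin{equation}\label{e.bilip}
\tfrac45\|d\|_p\le\|F_p(x+d)-F_p(x)\|\le\tfrac43\|d\|_p,\qquad
\|d\|_p\le\sqrt\kappa\,\|d\|.
\end{equation}
{\rm(iii)} On $\cR$, we have $E\in\cE(n,\kappa)$, and $\|E(x)\|\le1/2$ implies
$\|x\|>\tau_{2h}\|x\|_H$.
\end{lem}

\begin{proof}
(i) Each grid contributes at most $(2J^{2S}+2)^{2n}$ cubes. Hence there are at
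most $e^{S^3/2}$ coefficients in total, and each exceeds $S^3$ in absolute value
with probability $e^{-S^3}$. The common kernel has codimension at most
$2hm\le n/20$ and a rotation-invariant law. Thus
$\Ex\|(I-\Pi)e_1\|^2\le1/20$. By Markov's inequality and
Lemma~\ref{l.probe}(i), $\cR$ fails with probability at most
$e^{-S^3/2}+1/10+2h/n$.

(ii) A point lies in one cube of each of the $(2S+1)J$ grids, and
$\|r_C\nabla\chi_C\|\le4J\sqrt{2n}$. So, for a regular level $q$, the mapping
$N_q$ is Lipschitz with constant at most
\[
S^{-15}\,(2S+1)J\cdot4J\sqrt{2n}\cdot\sqrt{2n}\,S^3\le24S^{-2}\le1/(8h).
\]
Put $a_q:=\|F_q(x+d)-F_q(x)\|$, which is nondecreasing in $q$. By \eqref{e.G},
$|a_p-\|d\|_p|\le\frac1{8h}\sum_{q<p}a_q\le a_p/4$. This proves the first part
of \eqref{e.bilip}. The second follows from
$1+2h\lambda_1n^6\le\lambda_0\le\kappa$.

(iii) Write $E(x)=Hx-e_1+\nu(x)$. Then $\nu(0)=0$, and the preceding estimates
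give
\[
\|\nu(x+d)-\nu(x)\|\le2h\cdot\tfrac1{8h}\cdot\tfrac43\|d\|_H=\tfrac13\|d\|_H.
\]
Since $I\preceq H\preceq\kappa I$, (A$_{\rm pre}$) holds. Let $\|E(x)\|\le1/2$.
By \eqref{e.mono}, $\frac12\|x\|_H^2\le x^T(E(x)+e_1)\le\frac32\|x\|$. Since
$\Pi H=\Pi$, we also have
$2^{-1/2}-\frac12\le\|x\|+\|\nu(x)\|\le\frac43\|x\|_H$, so $\|x\|_H\ge1/7$.
Therefore $\|x\|\ge\|x\|_H/21>\tau_{2h}\|x\|_H$.
\end{proof}

We measure progress as follows. For a finite set $V\subset\Rz^n$, let $\rk_p(V)$
be the largest length of a sequence $d_1,\dots,d_k$ of differences of points of
$V\cup\{0\}$ such that
\begin{equation}\label{e.indep}
\dist\big(d_i,\spn(d_1,\dots,d_{i-1})\big)>\tau_p\|d_i\|_p,\qquad i=1,\dots,k.
\end{equation}
This number depends only on $V$ and $X_1,\dots,X_p$, and $\rk_p(V)\le|V|$.
Condition \eqref{e.indep} passes to subsequences, and each difference involves
only two points. Consequently, for $l\ge2$,
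\begin{equation}\label{e.subadd}
\rk_p(V_1\cup\dots\cup V_l)\le\sum_{i<j}\rk_p(V_i\cup V_j).
\end{equation}

\subsection{Each level hides the next}

The following result is the main step. It states that small rank at level $p-1$
forces small rank at level $p$, with overwhelming probability. Memory plays no
role in it.

\begin{prop}\label{p.mask}
Let $w\le S$ and $1\le p\le2h$. Let $V$ be the set of trial points of a
deterministic strategy, with unlimited memory, that evaluates \eqref{e.E} at no
more than $2S$ points of $\cX_w$. If the integers $D\ge0$ and $k\ge1$ satisfy
\begin{equation}\label{e.Dk}
(D+k)^2\le km/4,
\end{equation}
then
\[
\Pr\big(\cR,\ \rk_{p-1}(V)\le D,\ \rk_p(V)\ge k\big)\le3^{-km/8}.
\]
\end{prop}

\begin{proof}
Fix all random data except $X_p$ and the vector $\xi$ of coefficients of $N_p$.
We may assume that the levels below $p$ are regular. We may also assume that the
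strategy never repeats a point and never evaluates $E$ at $x_0:=0$. For a
sequence $\mathbf x=(x_1,x_2,\dots)$ of at most $2S$ distinct nonzero points of
$\cX_w$, put $y_t:=F_{p-1}(x_t)$ for $t\ge0$. The mapping $F_{p-1}$ is now fixed.
The proof has four steps.

\medskip\noindent
\textbf{Step 1: A tree on the trial points.}
Call $y$ \emph{$j$-deep} if, for every side $r$, each coordinate of $y$ has
distance at least $r/(2J)$ from $r(\mathbb Z+j/J)$. A given coordinate and side
exclude at most one $j$. Since $J>2n(2S+1)^2$, for every $\mathbf x$ there is a
$j$ such that all of $y_0,y_1,\dots$ are $j$-deep. Consider such a $j$, and only
cubes of the grids $(r,j)$. Then $\chi_C(y_t)$ is $1$ if $y_t\in C$ and $0$
otherwise.

Two $j$-deep points in different cubes of side $r$ differ by at least $r/J$ in
some coordinate. They therefore lie in different cubes of side $r/J$. Thus two of
our points that share a cube also share a cube of every larger side. By
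\eqref{e.bilip}, $\|y_t\|\le\frac43\sqrt{\kappa n}\,2^w<J^{S-1}$, so every $y_t$
shares its cube of side $J^S$ with $y_0=0$. Since $x_t$ is a subvector of $y_t$
and $2^{-w}>J^{-S}$, no two of the points share a cube of side $J^{-S}$.

For $t\ge1$, take the smallest cube that contains $y_t$ and an earlier point.
Denote its side by $Jr_t$ and its earliest point by $y_{s(t)}$. Let $C_t$ be the
cube of side $r_t$ that contains $y_t$. Then $y_t$ is the earliest point of
$C_t$. So the cubes $C_t$ are distinct, avoid $0$, and occur in \eqref{e.noise}.
With $I_t:=\{u\ge1:y_t\in C_u\}$, we claim that
\begin{equation}\label{e.tree}
I_0=\emptyset,\qquad I_t=I_{s(t)}\cup\{t\}\quad\text{(a disjoint union)}.
\end{equation}
Indeed, $I_t\subseteq\{1,\dots,t\}$ for all $t$, and $t\in I_t$ for $t\ge1$. Let
$s=s(t)$. A cube of side at least $Jr_t$ contains both or neither of $y_t$ and
$y_s$. It remains to show that a cube $C_u$ with $u<t$ and $r_u\le r_t$ contains
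neither. It does not contain $y_t$, by the choice of $r_t$. If it contained
$y_s$, then $u\le s$, and $y_s$, $y_u$, $y_{s(u)}$ would share a cube of side
$Jr_u$, hence one of side $Jr_t$. Since $s(u)<s$, this contradicts the choice
of $s$.

\medskip\noindent
\textbf{Step 2: A simulation with few probes.}
Put $d_t:=x_t-x_{s(t)}$ and $U_0:=\{0\}$. Let
\[
U_t:=\begin{cases}
U_{t-1}+\spn(d_t)&\text{if }\dist(d_t,U_{t-1})>\tau_{p-1}\|d_t\|_{p-1},\\
U_{t-1}&\text{otherwise.}
\end{cases}
\]
Then $\dim U_t\le\rk_{p-1}(\mathbf x)$. Let $\tilde d_t$ be the orthogonal
projection of $d_t$ onto $U_t$, and define $\tilde x_0:=0$ and
$\tilde x_t:=\tilde x_{s(t)}+\tilde d_t\in U_t$. Since
$\|y_t-y_{s(t)}\|\le\sqrt{2n}\,Jr_t$, \eqref{e.bilip} gives
\begin{equation}\label{e.err}
\|d_t-\tilde d_t\|\le\tau_{p-1}\|d_t\|_{p-1}\le2\sqrt n\,Jr_t\,\tau_{p-1}.
\end{equation}
The objects $s(t)$, $C_t$, $U_t$, and $\tilde x_t$ depend only on $j$,
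$x_1,\dots,x_t$, and the fixed data.

\emph{Simulation $j$} runs the strategy, but computes the answer at $x_t$ from
\eqref{e.G}--\eqref{e.E} with $G_p(x_t)$ replaced by
\[
A_p\tilde x_t+N_p(y_t).
\]
It aborts if some $y_t$, $t\ge0$, is not $j$-deep, or if $\dim U_t$ would exceed
$D$. It needs one probe of $X_p$ whenever $U_t$ grows, and no other access to
$X_p$.

\medskip\noindent
\textbf{Step 3: Change of measure.}
Fix $X_p$ with $\|X_p\|\le n^3$, a sequence $\mathbf x$ with
$\rk_{p-1}(\mathbf x)\le D$, and a $j$ for which all $y_t$ are $j$-deep. Define a
coefficient vector $\zeta$ by
\[
\zeta_{C_t}:=S^{15}r_t^{-1}A_p(d_t-\tilde d_t),\qquad
\zeta_C:=0\ \text{ for all other cubes}.
\]
It does not depend on $\xi$. By \eqref{e.tree} and induction on $t$, replacing
$\xi$ by $\xi+\zeta$ adds
\[
\sum_{u\in I_t}A_p(d_u-\tilde d_u)=A_p(x_t-\tilde x_t)
\]
to $N_p(y_t)$. Hence, along $\mathbf x$, the true answers with coefficients $\xi$
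equal the simulated answers with coefficients $\xi+\zeta$. The true run with
$\xi$ therefore produces $\mathbf x$ if and only if simulation $j$ with
$\xi+\zeta$ does.

We have $\|A_p\|\le2\lambda_pn^6$. By \eqref{e.err} and \eqref{e.par}, the sum of
the absolute values of the entries of $\zeta$ is at most
\[
2S\cdot\sqrt{2n}\cdot S^{15}\cdot2\lambda_pn^6\cdot2\sqrt n\,J\tau_{p-1}
\le12S^{27}\lambda_p\tau_{p-1}\le1 .
\]
So a translation by $\zeta$ changes the density of $\xi$ by a factor of at
most $e$. Thus
\begin{equation}\label{e.com}
\Pr\nolimits_\xi(\text{the true run produces }\mathbf x)\le
e\sum_{j=0}^{J-1}\Pr\nolimits_\xi(\text{simulation $j$ produces }\mathbf x).
\end{equation}

\medskip\noindent
\textbf{Step 4: Counting null vectors.}
Sum \eqref{e.com} over the finitely many $\mathbf x$ with
$\rk_{p-1}(\mathbf x)\le D$ and $\rk_p(\mathbf x)\ge k$, and integrate over
$\|X_p\|\le n^3$. It remains to bound, for fixed $j$ and $\xi$, the probability
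over $X_p$ that simulation $j$ produces a sequence with $\rk_p\ge k$.

Such a sequence has $k$ differences that satisfy \eqref{e.indep}, and there are
at most $(2S+1)^{2k}$ choices for their indices. For each choice, run the
simulation and then probe these $k$ differences. This uses at most $D+k$ probes.
Condition \eqref{e.Dk} implies $k\le m/4$, and hence $D+k\le m/4$. Since
$\tau_p\|d\|_p\ge3\|X_pd\|$, Lemma~\ref{l.probe}(ii) applies. The probability in
the proposition is therefore at most
\[
eJ(2S+1)^{2k}\,3^{(D+k)^2-km/2}\le S^{10k}\,3^{-km/4}\le3^{-km/8},
\]
by \eqref{e.Dk} and \eqref{e.par}.
\end{proof}

\subsection{Complexity analysis}

The failure probability in Proposition~\ref{p.mask} is small enough for a union
bound over all memory states. This gives the main result.

\begin{thm}[Residual-evaluation lower bound]\label{t.lower}
Suppose that \eqref{e.range} holds, $w\le n^{\sqrt\rho}$, $M\ge n$, and
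\[
\Gamma:=\frac{n^2}{M\ln^2\rho}\ge C_0 .
\]
For every $(M,w)$-method, there is an infinitely differentiable
$E\in\cE(n,\kappa)$ such that, with probability at least $1-e^{-\sqrt n}$,
\[
\|E(x_t)\|>\tfrac12\|E(0)\|\qquad\text{for all }t\le\Gamma^{(\ln\rho)/100}.
\]
\end{thm}

\begin{proof}
Put
\[
k:=\lceil20M/m\rceil,\qquad b:=\big\lfloor(m/(36k))^{1/4}\big\rfloor,\qquad
T:=b^h .
\]
Then $20\le k\le21M/m$, and \eqref{e.par} gives $m/(36k)\ge\Gamma/50000$. Hence
$b\ge\Gamma^{1/5}\ge2$. Since $h\ge(\ln\rho)/20$, we get
$\Gamma^{(\ln\rho)/100}\le T\le n^h\le S$. Fix $\omega$, so that the method is
deterministic, and let $E$ be the random operator \eqref{e.E}.

\medskip\noindent
\textbf{Step 1: The levels $1,\dots,h$ lengthen the run.}
For $0\le p\le h$, a \emph{$p$-segment} consists of the $b^p$ trial points that
the method generates when it is started after a time $t\le T-b^p$ from a given
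state in $\{0,1\}^M$. The state need not occur in the actual run. Let
$\mathcal A_p$ be the event that the union of any two $p$-segments has
$\rk_p<k$. The event $\mathcal A_0$ always holds, because $k>2$.

Let $1\le p\le h$. Two $p$-segments split into $2b$ segments of length
$b^{p-1}$. On $\mathcal A_{p-1}$, \eqref{e.subadd} shows that their union has
$\rk_{p-1}\le D:=2b^2k$. Moreover, $(D+k)^2\le9b^4k^2\le km/4$. For fixed
starting times and states, running the two segments is a deterministic strategy
with at most $2S$ evaluations. Proposition~\ref{p.mask} and a union bound give
\[
\Pr\big((\cR\cap\mathcal A_{p-1})\setminus\mathcal A_p\big)
\le T^24^M\,3^{-km/8}\le S^23^{-M}\le3^{-m/8}.
\]
The set $V$ of the first $T$ actual trial points is an $h$-segment. On
$\mathcal A_h$, it satisfies $\rk_h(V)\le D_0:=\min\{k,T\}$.

\medskip\noindent
\textbf{Step 2: The levels $h+1,\dots,2h$ reduce the rank to zero.}
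Define $D_{i+1}:=\lfloor D_i/b^2\rfloor$. For $k':=D_{i+1}+1$, we have
$k'\le k$ and $D_i\le b^2k'$. Hence $(D_i+k')^2\le4b^4k'^2\le k'm/4$.
Proposition~\ref{p.mask}, applied to the actual run, gives for $0\le i<h$
\[
\Pr\big(\cR,\ \rk_{h+i}(V)\le D_i,\ \rk_{h+i+1}(V)>D_{i+1}\big)\le3^{-m/8}.
\]
Since $D_h\le T/b^{2h}<1$, we conclude that
$\Pr(\cR,\ \rk_{2h}(V)\ge1)\le2h\,3^{-m/8}$.

\medskip\noindent
\textbf{Step 3: Choice of the operator.}
By Lemma~\ref{l.basic}(iii), on $\cR$ a point $x\in V$ with $\|E(x)\|\le1/2$
gives $\rk_{2h}(V)\ge1$. Now average over $\omega$ and use $\Pr(\cR)\ge1/2$. For
some realization in $\cR$, the method finds such a point with probability at most
$4h\,3^{-m/8}\le e^{-\sqrt n}$.
\end{proof}

\begin{cor}\label{c.poly}
Consider a family of methods that halve the residual on $\cE(n,\kappa)$ with
probability at least $1/2$, with word length and number of evaluations polynomial
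in $n$ and $\log\kappa$.\\
{\rm(i)} Their memory is not bounded by $n^{2-\delta}(\log\kappa)^{O(1)}$ for
any $\delta>0$.\\
{\rm(ii)} For fixed $\epsilon\in(0,1)$ and $\kappa=\exp(n^\epsilon)$, their
memory is $\Omega(n^2/\log^2n)$.
\end{cor}

\begin{proof}
We may enlarge the memory so that $M\ge n$. For (i), take $\kappa=n^{\ln n}$.
Then $\rho=\ln n$, a polynomial word length is eventually below
$n^{\sqrt\rho}$, and the stated memory bound would force $n^{\Omega(\log\log n)}$
evaluations. In (ii), $\ln\rho$ has the order of $\ln n$. The bound of
Theorem~\ref{t.lower} is then polynomial only if $\Gamma$ stays bounded.
\end{proof}

\section{A matching method}

We now show that Theorem~\ref{t.lower} has the right order on $\cE(n,\kappa)$.
The method builds preconditioners $B_0,\dots,B_q$, each of which roughly takes
the square root of the remaining condition number. None of them is stored. An
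entry of $B_{i+1}$ is recomputed from entries of $B_i$ whenever it is needed.

\subsection{Overview of the method}

Put
\[
q:=\lceil\log_2\rho\rceil,\qquad K_i:=n^2\kappa^{2^{-i}},\qquad N:=n^8,
\]
so that $K_{i+1}=n\sqrt{K_i}$ and $K_q\le n^3$. Let $\Phi$ be the standard normal
distribution function, applied coordinatewise. The method has four steps.

\medskip\noindent
({\sc S0}) Draw independent uniform vectors $a_i,a_i'\in[0,1)^n$ for $0\le i<q$,
and store the first $O(\log\kappa)$ bits of each coordinate. Set $B_0:=I$.

\medskip\noindent
({\sc S1}) Given the Cholesky factorization $B_i=R_i^TR_i$, define for
$j=1,\dots,N$
\[
g_j:=\Phi^{-1}\big((a_i+ja_i')\bmod1\big),\qquad y_j:=E(R_i^{-1}g_j)-E(0),
\]
and
\begin{equation}\label{e.update}
B_i':=B_i+\frac1{9nK_iN}\sum_{j=1}^Ny_jy_j^T .
\end{equation}

\noindent
({\sc S2}) Let $B_{i+1}$ be the symmetric matrix obtained by evaluating the
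entries of $B_i'+I$ with $O(\log\kappa)$ binary digits, by a fixed deterministic
procedure.

\medskip\noindent
({\sc S3}) Starting from $x=0$, repeat $x\leftarrow x-n^{-8}B_q^{-1}E(x)$, with
the same precision, $O(n^9\log\kappa)$ times.

\medskip
Given $B_i$, the vectors $g_j$ are standard Gaussian and pairwise independent.
Indeed, for $j\ne j'$, the map $(a,a')\mapsto(a+ja',a+j'a')$ preserves the
uniform distribution on the torus.

\subsection{Complexity analysis}

\begin{lem}[Improvement of the preconditioner]\label{l.sqrt}
Let $E\in\cE(n,\kappa)$. Suppose that $I\preceq B_i\preceq nH$ and
$H\preceq K_iB_i$. With probability at least $1-5/n^2$,
\[
B_i\preceq B_i'\preceq B_i+H,\qquad H\preceq K_{i+1}B_i'.
\]
\end{lem}

\begin{proof}
Write $B=B_i$ and $c=1/(9nK_i)$. Let $g$ be standard Gaussian, $z=R_i^{-1}g$,
and $y=E(z)-E(0)$. The event $\Omega_0:=\{\|g\|\le2\sqrt n\}$ has probability at
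least $1-e^{-n/2}$. On it, \eqref{e.mono} gives
$\|y\|_{H^{-1}}^2\le\frac94K_i\|g\|^2\le1/c$, that is, $cyy^T\preceq H$. So
$B\preceq B_i'\preceq B+H$, except with probability $Ne^{-n/2}\le n^{-2}$.

Next we remove outliers. Define
\[
\Sigma_l:=B+c\,\Ex[yy^T1_{\Omega_l}],\qquad
\Omega_{l+1}:=\Omega_l\cap\{c\,y^T\Sigma_l^{-1}y\le n^3\}.
\]
By concavity of $\ln\det$,
\[
\ln\det\Sigma_l-\ln\det\Sigma_{l+1}\ge
\tr\big(\Sigma_l^{-1}(\Sigma_l-\Sigma_{l+1})\big)
\ge n^3\Pr(\Omega_l\setminus\Omega_{l+1}).
\]
Also, $0\le\ln\det\Sigma_l\le n\ln((n+1)\kappa)\le2n^2$. Hence
$\Omega:=\bigcap_l\Omega_l$ has probability at least $0.9$. On $\Omega$, we have
$c\,y^T\Sigma^{-1}y\le n^3$, where
$\Sigma:=\lim\Sigma_l=B+c\,\Ex[yy^T1_\Omega]$.

Let $\hat\Sigma$ be the matrix \eqref{e.update} with the terms $g_j\notin\Omega$
omitted. By pairwise independence,
\[
\Ex\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2\le n^6/N=n^{-2}.
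\]
Thus $B_i'\succeq\hat\Sigma\succeq\Sigma/2$, except with probability $4/n^2$.

It remains to bound $\Sigma$ from below. Fix $v\ne0$ and put
$\theta:=\|v\|_H^2/\|v\|_B$. Write $z=z'+\gamma v/\|v\|_B$, where $\gamma$ is
standard normal and independent of $z'$. By \eqref{e.mono}, $v^Ty$ increases in
$\gamma$ with slope at least $\theta/2$. So $|v^Ty|<\theta/4$ confines $\gamma$
to an interval of length at most $1$, which has probability at most $0.4$.
Therefore
\[
v^T\Sigma v\ge\|v\|_B^2+c\,\theta^2/32\ge\sqrt{c/8}\,\|v\|_H^2 .
\]
We obtain $H\preceq\sqrt{288nK_i}\,B_i'\preceq K_{i+1}B_i'$.
\end{proof}

\begin{thm}[Residual-evaluation upper bound]\label{t.upper}
Suppose that \eqref{e.range} holds. Steps {\rm({\sc S0})--({\sc S3})} define an
$(M,w)$-method with
\[
M=O(n\log\kappa\log\rho),\qquad w=O(\log\kappa),
\]
where $M$ includes all its random bits. For every $E\in\cE(n,\kappa)$, with
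probability at least $1-1/n$, it finds $x$ with $\|E(x)\|\le1/\kappa$ after
$n^{O(\log\rho)}$ residual evaluations.
\end{thm}

\begin{proof}
\textbf{Step 1: The preconditioners.}
We show by induction that, except with probability $6i/n^2$,
\begin{equation}\label{e.inv}
I\preceq B_i\preceq(3i+1)H,\qquad H\preceq K_iB_i .
\end{equation}
This is clear for $i=0$, and $3q+1\le n$. Except with probability
$2nN\kappa^{-20}\le n^{-2}$, all coordinates of the vectors $a_i+ja_i'$ have
distance at least $\kappa^{-20}$ from the integers. On the corresponding range,
$\Phi^{-1}$ is Lipschitz with constant $O(\kappa^{20})$. Moreover,
$\|R_i^{-1}\|\le1$ and $E$ is $\frac32\kappa$-Lipschitz. Hence $O(\log\kappa)$
digits suffice to evaluate every entry of $B_i'+I$ with error at most $1/n$.
Then $B_i'\preceq B_{i+1}\preceq B_i'+2I$, and Lemma~\ref{l.sqrt} gives
\eqref{e.inv} for $i+1$. The total failure probability is $6q/n^2\le1/n$.

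\medskip\noindent
\textbf{Step 2: The final iteration.}
For $B=B_q$, we have $B/n\preceq H\preceq n^3B$. By \eqref{e.mono}, an exact step
of ({\sc S3}) multiplies $\|x-x^*\|_B^2$ by at most
$1-n^{-9}+\frac94n^{-10}\le1-\frac12n^{-9}$. Initially,
$\|x^*\|_B\le\sqrt n\,\|x^*\|_H\le2\sqrt n$. Rounding errors accumulate by a
factor $O(n^9)$. So $O(n^9\log\kappa)$ steps with $O(\log\kappa)$ digits give
$\|E(x)\|\le1/\kappa$.

\medskip\noindent
\textbf{Step 3: Memory and evaluations.}
To obtain one entry of $B_{i+1}$, loop over $j$. Regenerate $g_j$, compute
$R_i^{-1}g_j$ by Proposition~\ref{p.LA} in Appendix~\ref{app.LA}, evaluate $E$,
and add the product of two coordinates of $y_j$ to a running sum. Repeated calls
return the same value. One call uses $n^{O(1)}$ evaluations, $n^{O(1)}$ calls for
entries of $B_i$, and $O(n\log\kappa)$ bits of its own. Step ({\sc S3}) makes
$n^{O(1)}$ calls for entries of $B_q$. The recursion has depth $q=O(\log\rho)$,
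which gives the stated bounds. The method stops if a number leaves its allotted
range or an operation is undefined, so the bounds hold for all random choices.
\end{proof}

Theorems~\ref{t.lower} and~\ref{t.upper} together give the following result.

\begin{cor}[Optimal order]\label{c.tight}
There is an absolute constant $C_1$ with the following property. Fix
$\delta\in(0,1)$, let $n$ be sufficiently large, and suppose that \eqref{e.range}
holds and
\[
C_1n\ln\kappa\ln\rho\le M\le n^{2-\delta},\qquad
C_1\ln\kappa\le w\le n^{\sqrt\rho}.
\]
The least number of evaluations with which an $(M,w)$-method halves the residual
on $\cE(n,\kappa)$, with probability at least $1/2$, lies between
$n^{(\delta\ln\rho)/200}$ and $n^{C_1\ln\rho}$.
\end{cor}

\begin{rem}[Both restrictions matter]
With $O(n^2\log\kappa)$ bits, the matrices $B_i$ can be stored, and the method
uses $n^{O(1)}$ evaluations. Suppose instead that $E$ is differentiable and that
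entries of $E'(0)$ can be requested. By (A$_{\rm pre}$), the matrix
$B=E'(0)+E'(0)^T$ satisfies $H\preceq B\preceq3H$. Step ({\sc S3}), with a
rounding of $B+I$, then solves the problem with $n^{O(1)}$ requests and
$O(n\log\kappa)$ bits. Thus, on $\cE(n,\kappa)$, the superpolynomial cost arises
only when a method is both Jacobian-free and short of memory.
\end{rem}

\section{Conclusion}

This paper showed that Jacobian-free methods with $n^{2-\delta}$ bits of memory
and polynomial word length cannot solve all smooth, strongly monotone Lipschitz
equations with a number of evaluations polynomial in $n$ and $\log\kappa$.
Randomization and the choice of subspace directions do not change this. For
operators satisfying (A$_{\rm pre}$), in the parameter range of
Corollary~\ref{c.tight}, the optimal number of evaluations is
$n^{\Theta(\log\log_n\kappa)}$.

Three limitations should be noted. First, the lower bound uses the bound on the
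word length, and the higher derivatives of the hard operators are very large.
Second, the upper bound is proved only under (A$_{\rm pre}$); general monotone
equations may be harder. Third, the perturbation \eqref{e.noise} is not a
gradient, so the lower bound does not cover convex minimization or
convex--concave min--max problems as such. For min--max problems it shows that a
polynomial guarantee in our model cannot follow from strong monotonicity and
Lipschitz continuity alone. It would have to use the saddle structure, which is
already known to improve constant factors in the quadratic case \cite{SA}.

\appendix

\section{Appendix: Proof of Lemma~\ref{l.probe}}\label{app.RM}

For an integer $s\ge0$, let $\mathcal T(m,n,s)$ be the law on $\Rz^{m\times n}$
with density proportional to $\det(I+X^TX)^{-(m+n+s)/2}$. This matrix $t$
distribution is the law of $W^{-1/2}G$, where $G$ is a standard Gaussian matrix
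and $W$ is an independent $m\times m$ Wishart matrix with $m+s$ degrees of
freedom \cite{Dickey}. For fixed $g\ne0$, the quotient $g^Tg/g^TW^{-1}g$ has the
law $\chi^2_{s+1}$ \cite[Theorem~3.2.12]{Muirhead}. Hence, for every unit vector
$u$,
\begin{equation}\label{e.chi}
\|Xu\|^2\sim\chi^2_m/\chi^2_{s+1},
\end{equation}
with independent numerator and denominator. The law \eqref{e.cauchy} is
$\mathcal T(m,n,0)$.

\medskip\noindent
(i) By \eqref{e.chi}, $\Pr(\|Xe_i\|>n^{5/2})\le\sqrt m\,n^{-5/2}\le n^{-2}$. A
union bound over the columns proves the claim.

\medskip\noindent
(ii) For a subspace $U$, let $Q_U$ be the compression of $X^TX$ to $U$, and put
\[
\Ps(U):=\frac{\det(I+Q_U)}{\det Q_U}=\det(I+Q_U^{-1}).
\]
By eigenvalue interlacing, $\Ps(U)$ is nondecreasing under inclusion. Let $U'$
be spanned by $d_1,\dots,d_k$ as in the lemma. Then $\det Q_{U'}$ is the Gram
determinant of the $Xd_i$ divided by that of the $d_i$. By Hadamard's inequality,
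it is at most $9^{-k}$. So $\Ps(U)\ge9^k$ for every $U\supseteq U'$. By Markov's
inequality, it suffices to prove that
\begin{equation}\label{e.moment}
\Ex\,\Ps(U_D)^{m/4}\le3^{D^2},
\end{equation}
where $U_j$ is the span of the first $j$ probed vectors.

We may assume that exactly $D$ orthonormal vectors $u_1,\dots,u_D$ are probed.
Let $v_1,\dots,v_j$ be obtained from $Xu_1,\dots,Xu_j$ by the Gram--Schmidt
process. Let $\mathcal F_j$ be generated by $Xu_i$ and $X^Tv_i$ for $i\le j$. It
determines the first $j$ answers, and hence $u_{j+1}$. Complete the $u_i$ and
$v_i$, $i\le j$, to orthonormal bases in an $\mathcal F_j$-measurable way. In
these bases,
\[
X=\begin{bmatrix}R&Y\\0&Z\end{bmatrix},\qquad Z\in\Rz^{(m-j)\times(n-j)},
\]
where $R$ and $Y$ are $\mathcal F_j$-measurable.

If $X$ were standard Gaussian, then $Z$ would be standard Gaussian given
$\mathcal F_j$, and $R$ would be invertible almost surely. This follows by
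induction. After rotations determined by what is already known, the next step
reveals one column of $Z$, and then one row of the remaining columns. The law
\eqref{e.cauchy} has a positive density with respect to the Gaussian law. By
Bayes' formula, the conditional density of $Z$ given $\mathcal F_j$ is therefore
proportional to \eqref{e.cauchy}, regarded as a function of $Z$.

The Schur complement of $I+R^TR$ in $I+X^TX$ is $\Sigma+Z^TZ$, where
\[
\Sigma:=I+Y^T(I+RR^T)^{-1}Y .
\]
So, given $\mathcal F_j$, the matrix $Z\Sigma^{-1/2}$ has the law
$\mathcal T(m-j,n-j,2j)$. Write $u_{j+1}=(0,a)$ in the chosen basis. Passing from
$U_j$ to $U_{j+1}$ multiplies $\det(I+Q_U)$ by $a^T\Sigma a+\|Za\|^2$, and
$\det Q_U$ by $\|Za\|^2$. By \eqref{e.chi},
\[
\beta_j:=\frac{\Ps(U_j)}{\Ps(U_{j+1})}=\frac{\|Za\|^2}{a^T\Sigma a+\|Za\|^2}
\]
has the conditional law ${\rm Beta}(\alpha,j+\frac12)$ with
$\alpha=(m-j)/2\ge3m/8$, whatever the procedure does. A beta law decreases
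stochastically in its second parameter. Replacing $j+\frac12$ by $j+1$ gives
\[
\Ex\big[\beta_j^{-m/4}\,\big|\,\mathcal F_j\big]\le
\prod_{i=0}^{j}\frac{\alpha+i}{\alpha-m/4+i}\le3^{j+1}.
\]
Since $\sum_{j<D}(j+1)\le D^2$, this proves \eqref{e.moment}. \qed

\section{Appendix: Linear algebra without storing the matrix}\label{app.LA}

The following fact is standard; see \cite{LNY} for much faster linear solvers in
small space. We include a proof for completeness.

\begin{prop}\label{p.LA}
Suppose that \eqref{e.range} holds. Let $B=R^TR\succeq I$, with $R$ its Cholesky
factor, and let the entries of $B$ have $O(\log\kappa)$ binary digits and be
available on request. For a stored vector $v$ with $\|v\|\le\kappa^{O(1)}$ and
any constant $C$, the vectors $R^{-1}v$ and $B^{-1}v$ can be computed with error
$\kappa^{-C}$, using $n^{O(1)}$ requests and $O(n\log\kappa)$ bits.
\end{prop}

\begin{proof}
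After scaling, a square submatrix $A$ of $B$ is an integer matrix whose
determinant has $O(n\log\kappa)$ bits. For a prime $\ell>n$ of size $n^{O(1)}$,
the numbers $\tr A^i\bmod\ell$, $i\le n$, are obtained by applying $A$ repeatedly
to the coordinate vectors. This stores $O(n)$ residues. Newton's identities then
give $\det A\bmod\ell$. Incremental Chinese remaindering over $O(n\log\kappa)$
such primes yields $\det A$ exactly, within the stated bounds.

Let $B_{[j]}$ be the leading $j\times j$ block of $B$. For $i\le j$,
\[
(R^{-1})_{ij}=(B_{[j]}^{-1})_{ij}\Big/\sqrt{(B_{[j]}^{-1})_{jj}} .
\]
By Cramer's rule, every entry of $R^{-1}$ can thus be computed to
$O(\log\kappa)$ digits from three determinants. Since $\|R^{-1}\|\le1$, the
products $R^{-1}v$ and $B^{-1}v=R^{-1}R^{-T}v$ can be accumulated entry by entry
with the required accuracy.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Azizian}
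W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel.
Accelerating smooth games by manipulating spectral shapes.
In {\em AISTATS} (2020).

\bibitem{Blanchard}
M.~Blanchard.
Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff
for feasibility problems.
In {\em FOCS} (2024).

\bibitem{BZJ}
M.~Blanchard, J.~Zhang, and P.~Jaillet.
Quadratic memory is necessary for optimal query complexity in convex
optimization: center-of-mass is Pareto-optimal.
In {\em COLT} (2023).

\bibitem{BC}
A.~Borodin and S.~Cook.
A time-space tradeoff for sorting on a general sequential model of computation.
{\em SIAM J. Comput.} {\bf 11} (1982), 287--297.

\bibitem{BHSW}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth.
The gradient complexity of linear regression.
In {\em COLT} (2020).

\bibitem{CP}
X.~Chen and B.~Peng.
Memory-query tradeoffs for randomized convex optimization.
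In {\em FOCS} (2023).

\bibitem{Dickey}
J.~M. Dickey.
Matricvariate generalizations of the multivariate $t$ distribution and the
inverted multivariate $t$ distribution.
{\em Ann. Math. Statist.} {\bf 38} (1967), 511--518.

\bibitem{DV}
J.~Dunagan and S.~Vempala.
Optimal outlier removal in high-dimensional spaces.
{\em J. Comput. System Sci.} {\bf 68} (2004), 335--373.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In {\em TCC} (2006).

\bibitem{HM}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and
VLSI.
{\em J. ACM} {\bf 32} (1985), 130--136.

\bibitem{KSB}
M.~Kimiaei, S.~Shabani, and M.~Breu\ss.
Subspace methods for min-max problems.
arXiv:2609.17375 (2026).

\bibitem{LNY}
Y.~Liu, H.-A. Nguyen, and J.~Yang.
Numerical linear algebra in linear space.
Preprint (2025).

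\bibitem{Luthi}
H.-J. L\"uthi.
On the solution of variational inequalities by the ellipsoid method.
{\em Math. Oper. Res.} {\bf 10} (1985), 515--522.

\bibitem{MSSV}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant.
Efficient convex optimization requires superlinear memory.
In {\em COLT} (2022).

\bibitem{MNS}
M.~Menart, A.~Nikolov, and O.~Shamir.
Stronger memory-query tradeoffs for convex optimization: the limitations of
subquadratic memory.
arXiv:2607.24827 (2026).

\bibitem{Muirhead}
R.~J. Muirhead.
{\em Aspects of Multivariate Statistical Theory}.
Wiley (1982).

\bibitem{SA}
H.~Shugart and J.~M. Altschuler.
Min-max optimization is strictly easier than variational inequalities.
arXiv:2511.03052 (2025).

\bibitem{SS}
M.~V. Solodov and B.~F. Svaiter.
A globally convergent inexact Newton method for systems of monotone equations.
In {\em Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing
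Methods}, pp. 355--369. Springer (1998).

\bibitem{WS}
B.~Woodworth and N.~Srebro.
Open problem: the oracle complexity of convex optimization with limited memory.
In {\em COLT} (2019).

\end{thebibliography}
\end{document}
```

Typesetting note: Appendix A uses the macro `\Ps`, so add `\newcommand{\Ps}{\Psi}` to the preamble before compiling.
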